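\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lcp}{lcp}
\newcommand{\eps}{\epsilon}
\newcommand{\Round}{\mathrm{Round}}

\title{Localizing Kernelized Locality-Sensitive Hashing\\ for Retrieval with Optimally Few Kernel Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a local version of kernelized locality-sensitive hashing (KLSH), in which the anchor points used to hash a query are chosen anew as the search approaches it. This strengthens the retrieval bound of Jiang, Que and Kulis in three ways. First, their spectral error terms disappear: for every normalized kernel, database and query, we retrieve with high probability a point of similarity at least $(1+\eps)\kappa^*-\eps$, where $\kappa^*$ is the optimum. Second, a query makes $O(D\log n/\log D)$ kernel evaluations in expectation, where $D$ is a local rank of the $n$-point database, and the hashing exponent falls from $1/(1+\eps)$ to any number above $1/(1+2\eps)$. Third, this number of evaluations is optimal as a function of $D$ and $n$, and the local rank also gives lower bounds for each individual database. For the $\chi^2$ and intersection kernels on $d$-bin histograms, $O(d\log n)$ evaluations suffice.
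\end{abstract}

\section{Introduction}

Many retrieval systems compare objects through a kernel whose feature map is unavailable. A query can then be examined only by evaluating the kernel against stored items. An index should keep both the number of these evaluations and the remaining computation well below the database size $n$.

Kernelized locality-sensitive hashing (KLSH), due to Kulis and Grauman~\cite{KG}, hashes a query from its kernel values at a fixed random set of anchors. Jiang, Que and Kulis~\cite{JQK} identified the method with kernel PCA followed by ordinary LSH, and used this view to state a retrieval bound. Their bound is the usual LSH guarantee, weakened by terms involving an eigenvalue and an inverse eigengap. It has three limitations. The extra terms do not shrink when the query is close to the database, so they can swamp the distance to the true neighbor. The cost is $O(n^{1/(1+\eps)})$ kernel evaluations, and it is unclear how many are needed. Finally, the proof uses an unstated assumption, without which the bound fails (Section~\ref{sec:background}).

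In this paper we let the anchors depend on the location and scale of the query, while the Gaussian projection stays the same throughout (Section~\ref{sec:local}). The resulting method attains the LSH guarantee with no extra terms. Its cost in kernel evaluations is governed by the approximate dimension of neighborhoods in the database, and we prove that this cost is unavoidable (Section~\ref{sec:theory}).

\subsection{Related work and our contributions}

Later work with fixed anchors reduces the bias of the hash estimates~\cite{CBP} or derives distance bounds from the simplex formed by the anchors~\cite{CVR}. The residual of one global projection still limits the accuracy of such estimates. Yadav et al.~\cite{YMZM} choose anchors in several adaptive rounds and evaluate the resulting recall experimentally. Abdullah et al.~\cite{AAKK} prove guarantees for PCA-based search when the points have explicit coordinates and are noisy copies of points in one subspace.

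The closest results without additive error treat the kernel distance as a general metric. Krauthgamer and Lee~\cite{KL} showed that the black-box complexity of metric search is governed by the doubling dimension: for fixed small $\eps$, $2^{\Theta(\mathrm{dim})}\log n$ evaluations are needed in the worst case and suffice. Curtin, Ram and Gray~\cite{CRG} search kernel spaces exactly with cover trees, at a cost polynomial in expansion and concentration constants. Our results are a Hilbert-space counterpart of~\cite{KL}. For fixed accuracy our parameter is at most $2^{O(\mathrm{dim})}$, and it can be exponentially smaller. It is a worst-case relative of the local covariance dimension of Dasgupta and Freund~\cite{DF}.

Several tools are borrowed. Anchors are selected by the maximal-volume principle~\cite{GT}, and Lemma~\ref{lem:anchors} is a threshold form of known bounds of this kind, in particular those of Neumayer and Ullrich~\cite{NU}; see also~\cite{U}. Nested nets come from cover trees~\cite{BKL}, and nested random samples from skip lists~\cite{P} and Clarkson's metric structures~\cite{C}. The Euclidean index, and hence the improved time exponent, is that of Andoni and Razenshteyn~\cite{AR}.

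We make three contributions. The first is a retrieval bound free of spectral error, with a number of kernel evaluations nearly linear in the local rank (Theorem~\ref{thm:main}). The second is a matching worst-case lower bound, together with lower bounds for individual databases (Theorem~\ref{thm:lower}). The third returns to the setting of~\cite{JQK}: we determine what the covariance eigenvalues alone can guarantee, and bound the local rank of the two kernels studied there (Propositions~\ref{prop:spectral} and~\ref{prop:hist}).

\section{Background: Kernel Search and the KLSH Bound}\label{sec:background}

Let $\kappa$ be positive semidefinite with $\kappa(x,x)=1$. We identify objects with their feature vectors and merge duplicates. The database $S$ is then a set of $n\ge2$ unit vectors in a real Hilbert space, and $\|x-y\|^2=2-2\kappa(x,y)$. Write $K_L$ for the kernel matrix of $L\subseteq S$.

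Preprocessing may read $K_S$. A query $q$ is any unit vector, possibly outside $\spn S$, chosen independently of the algorithm's coins. It is accessible only through evaluations $\kappa(q,x)$ with $x\in S$. Running times count exact real operations (including square roots and $\lfloor\log_2\cdot\rfloor$), random samples and kernel evaluations at unit cost.

Let $\kappa^*=\max_{x\in S}\kappa(q,x)$. We call $\hat y\in S$ an \emph{$(\eps,\tau)$-neighbor} if
\[
\kappa(q,\hat y)\ge(1+\eps)\kappa^*-\eps-\tau,
\quad\text{that is,}\quad
\|q-\hat y\|^2\le(1+\eps)\dist(q,S)^2+2\tau .
\]

In~\cite{JQK} the database is sampled i.i.d.\ from a distribution with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and the top eigenspace $V_k$ is estimated from $m$ anchors. Theorem~3 there states that, with probability at least $(1-e^{-\xi})/2$ and $O(n^{1/(1+\eps)})$ kernel evaluations,
\begin{equation}\label{eq:old}
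\kappa(q,\hat y)\ge(1+\eps)(1-w)\kappa^*-\eps-(2+\eps)w^2,
\qquad
w=\sqrt{\lambda_k}+\frac{4(1+\sqrt{\xi/2})}{(\lambda_k-\lambda_{k+1})\sqrt m}.
\end{equation}
The proof uses the inequality
\begin{equation}\label{eq:H}
\dist(x,V_k)\le\sqrt{\lambda_k}\quad\text{for every point }x .
\end{equation}
This is an additional assumption. To see that one is needed, take orthonormal vectors $e_0,\dots,e_N$ with $N=\lfloor n/10\rfloor$. Give $e_0$ probability $1/100$ and spread the rest uniformly. For large $n$, with or without centering, $\lambda_1\in[0.0099,0.01]$ and $\lambda_2\le1/N$. Take $k=\xi=1$, $\eps=0.1$ and a constant $m$ for which $w\le0.2$. Whenever $q\in S$, the right side of~\eqref{eq:old} exceeds $0.69$, which forces $\hat y=q$. A uniformly random $q\in\{e_1,\dots,e_N\}$ lies in $S$ with probability at least $1-e^{-9}$, but $o(n)$ evaluations find it with probability $o(1)$.

A valid theorem must therefore charge for large, nearly orthogonal configurations. The next section defines a quantity that does so at every scale.

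\section{A Local Version of KLSH}\label{sec:local}

\noindent\textbf{Local rank.}
The \emph{altitude} of $x$ in a set $T\ni x$ is $\dist(x,\spn(T\setminus\{x\}))$. For $0<\theta<1$ and $\sigma\ge0$, the \emph{local rank} of $S$ is
\[
D_{\theta,\sigma}(S)=\max\bigl\{|T|:\ T\subseteq S,\ \text{all altitudes in $T$ exceed }\max(\theta\diam T,\sigma)\bigr\}.
\]
The parameter $\sigma$ is an optional noise level, and $\sigma=0$ is allowed. The local rank is at most the rank of $K_S$. Since such a $T$ is $\theta\diam T$-separated, it is also at most $(2/\theta)^{O(\mathrm{dim})}$, where $\mathrm{dim}$ is the doubling dimension of $S$. The next lemma connects it to approximation by subspaces. All proofs are in the appendix.

\begin{lemma}\label{lem:anchors}
Let $a>0$.

(a) Suppose all altitudes in a finite set $T$ exceed $a$, and let $V$ be a subspace of dimension $k$. Then $|T|\le2k+a^{-2}\sum_{x\in T}\dist(x,V)^2$. If every point of $T$ is within $a/2$ of $V$, then $|T|\le2k$.

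(b) Every $B\subseteq S$ has a subset $L$, with all altitudes exceeding $a$, such that every point of $B$ is within $2a$ of $\spn L$. It can be found in time polynomial in $n$ and $\log(2+\diam B/a)$.
\end{lemma}

Fix $\eps>0$ and a slack $0<\gamma<\min(\eps,1)$, and put
\begin{equation}\label{eq:params}
c=\sqrt{\frac{1+\eps}{1+\gamma}},\qquad
\alpha=\frac{\gamma}{96c^2},\qquad
\theta=\frac{\alpha}{48c},\qquad
D=\max(2,D_{\theta,\sigma}(S)).
\end{equation}

\noindent\textbf{One Gaussian map for all anchor sets.}
Draw $\ell=O(\log n)$ independent vectors from $\mathcal N(0,K_S/\ell)$. Their entries give the values $Gx$, $x\in S$, of a Gaussian random projection $G:\spn S\to\mathbb R^\ell$. For a linearly independent $L\subseteq S$, let $P_L$ be the orthogonal projection onto $\spn L$. Then
\begin{equation}\label{eq:hash}
GP_Lq=W_L\,(\kappa(q,x))_{x\in L},\qquad W_L=[Gx]_{x\in L}\,K_L^{-1}.
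\end{equation}
Each row of $W_L$ has law $\mathcal N(0,K_L^{-1}/\ell)$, so it is an uncentered, exactly Gaussian KLSH weight vector. Because all the $W_L$ come from the same $G$, they can address the same hash tables.

\medskip\noindent\textbf{Anchors for each location and scale.}
Let $N_j=S$ for all sufficiently negative integers $j$. Thereafter let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances greater than $2^j$. Each point of $N_{j-1}\setminus N_j$ has a parent in $N_j$ within distance $2^j$. Following parents gives each $x\in S$ an ancestor $\pi_j(x)\in N_j$ with $\|x-\pi_j(x)\|\le2^{j+1}$.

For $u\in N_j$, the \emph{cell} $B_{u,j}$ consists of the database points within $12c\,2^j$ of $u$. It is \emph{active} if one of them is farther than $\alpha2^j$ from $u$. An active cell stores $W_L$ and the anchors $L$ given by Lemma~\ref{lem:anchors}(b) with $a=\max(\alpha2^{j-1},\sigma)$. An inactive cell uses $L=\{u\}$ and is not stored. Since $\theta\diam B_{u,j}\le\alpha2^{j-1}$, in both cases
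\begin{equation}\label{eq:cell}
|L|\le D,\qquad \dist(x,\spn L)\le\max(\alpha2^j,2\sigma)\quad\text{for all }x\in B_{u,j}.
\end{equation}

\noindent\textbf{The search.}
Let $b$ be the largest size of an anchor set, or $2$ if that is larger, and let $h=\lceil\log_bn\rceil$. Form samples $S=S_0\supseteq S_1\supseteq\dots\supseteq S_h$. One fixed point is always kept, and every other point survives each step independently with probability $1/b$. Build a Euclidean hashing index (Theorem~\ref{thm:index}) for each set $GS_i$. For $i<h$ and $y\in S_i$, also store the \emph{level-$i$ list} of $y$: the points $x\in S_i$ with $\|x-y\|<\dist(y,S_{i+1})$, sorted and labeled by distance from $y$.

For a candidate $z\ne q$, the operation $\Round(z,i)$ sets $j=\lfloor\log_2\|q-z\|\rfloor$ and takes the anchors $L$ of $B_{\pi_j(z),j}$. It computes~\eqref{eq:hash} and returns the point of $S_i$ that the index reports for this vector. A query proceeds as follows.
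\begin{enumerate}
\item Scan $S_h$ and let $z$ be its closest point to $q$.
\item For $i=h-1,\dots,0$, put $r=\|q-z\|$. If $r\le6c\sigma$, keep $z$. Otherwise compute $y=\Round(z,i)$ and $r'=\|q-y\|$.
\begin{enumerate}
\item If $r'\ge r/(24c)$, set $z=y$.
\item If not, scan the entries of the level-$i$ list of $y$ that are within $2r'$ of $y$. Let $z$ be the closest to $q$ among these entries and $y$.
\end{enumerate}
\item If $z=q$, return $z$. Otherwise return the better of $z$ and $\Round(z,0)$.
\end{enumerate}
We call this method \emph{local KLSH}. It does not need to know $D$.

\medskip\noindent\textbf{Comparison with fixed anchors.}
The proof of Theorem~\ref{thm:lower}(a) places a database of local rank at most $2$ on the leaves of a binary tree. For any $m<n$ anchors, some subtree with at least $n/(2m)$ leaves contains none of them, and those leaves have identical kernel values at the anchors. Neither KLSH codes nor Nystr\"om features can tell them apart. Local KLSH identifies any leaf with $O(\log n)$ expected evaluations.

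\section{Theoretical Analysis}\label{sec:theory}

\subsection{A performance bound without spectral error}

The analysis of one round needs small residuals at only two database points. For an orthogonal projection $P$, write $x^\perp=x-Px$.

\begin{lemma}\label{lem:round}
Let $y$ be a closest point to $q$ in $A\subseteq S$, and let $\delta=\|q-y\|$. Suppose $\hat y\in A$ satisfies $\|Pq-\hat y\|\le c\dist(Pq,A)$, where $c\ge1$. If $\|y^\perp\|\le s$, then
\begin{equation}\label{eq:coarse}
\|q-\hat y\|\le2c(\delta+s).
\end{equation}
If also $\|\hat y^\perp\|\le s$, then
\begin{equation}\label{eq:fine}
\|q-\hat y\|^2\le c^2\delta^2+2(1+c^2)s\|q^\perp\|\le c^2(\delta+2s)^2 .
\end{equation}
\end{lemma}

When $\sigma=0$, the residual $s$ in a round is a small fraction of the current distance to the query. Step 2 brings that distance within a constant factor of the optimum, so the additive error in step 3 becomes a relative one. This leads to the main result.

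\begin{theorem}\label{thm:main}
Fix $\eps>0$, $0<\gamma<\min(\eps,1)$ and $\rho>\frac{1+\gamma}{1+2\eps-\gamma}$. Let $S$ be any database of $n$ points, let $\sigma\ge0$, and define $D$ by~\eqref{eq:params}. For every query $q$, with probability at least $1-n^{-2}$, local KLSH returns $\hat y$ with
\begin{equation}\label{eq:main}
\kappa(q,\hat y)\ge(1+\eps)\kappa^*-\eps-\frac{8(1+\eps)}{\gamma}\,\sigma^2 .
\end{equation}
In particular, for $\sigma=0$ it achieves $\kappa(q,\hat y)\ge(1+\eps)\kappa^*-\eps$. In expectation, a query takes
\[
O\!\left(\frac{D\log n}{\log D}\right)\text{ kernel evaluations}\qquad\text{and}\qquad O(n^\rho+D\log^2n)\text{ time}.
\]
Preprocessing takes polynomial time, and the expected space is $O(n^{1+\rho}+nD\log n)$. The implied constants depend only on $\eps,\gamma,\rho$.
\end{theorem}

\subsection{Discussion and Extensions}

\noindent\textbf{Reading the bound.}
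For $\sigma=0$, inequality~\eqref{eq:main} is the limit that~\eqref{eq:old} approaches as $w\to0$. It holds without a sampling model, an eigengap or assumption~\eqref{eq:H}, and no database point is discarded. The costs do not depend on the ratio of the largest to the smallest distance in $S$. Taking $\gamma$ small permits any $\rho>1/(1+2\eps)$. The difficulty of a database now appears in $D$, which equals $n$ for orthonormal points.

\medskip\noindent\textbf{Optimality.}
The following bounds allow unlimited time and space. They count expected kernel evaluations on a worst-case query.

\begin{theorem}\label{thm:lower}
Let $0<\theta<1$ and $\sigma\ge0$.

(a) For every $\eps>0$ and all integers $2\le D\le n$, there is a database $S$ with $|S|\le n$ and $D_{\theta,0}(S)\le D$ on which finding an $(\eps,0)$-neighbor with probability $2/3$ takes at least $(D-1)\lfloor\log_Dn\rfloor/12$ evaluations.

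(b) On every database $S$, an algorithm that always returns a $(\theta^2/4,0)$-neighbor takes at least $D_{\theta,0}(S)/2-2$ evaluations.

(c) Every database $S$ has a subset such that, with this subset as the database, finding a $(\theta/4,\sigma^2/6)$-neighbor with probability $2/3$ takes at least $\theta(D_{\theta,\sigma}(S)-1)/9-1$ evaluations.
\end{theorem}

Part (a) matches the evaluation bound of Theorem~\ref{thm:main} up to a constant factor for all $D$ and $n$. To compare with (b), replace each index call by an exact search for the point of $S_i$ closest to $P_Lq$. Given $K_S$, this needs no further evaluations, and the resulting algorithm never errs. Thus the local rank determines the error-free evaluation complexity of each database, up to a logarithmic factor and a change in $\theta$.

\medskip\noindent\textbf{Bounds from the spectrum.}
If an additive error is acceptable, one round with global anchors gives bounds in the terms used by~\cite{JQK}. The covariance may be centered or uncentered.

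\begin{proposition}\label{prop:spectral}
Let $\sigma>0$, and take $L$ from Lemma~\ref{lem:anchors}(b) with $B=S$ and $a=\sigma$. One call to the index of $S$ with $GP_Lq$ achieves~\eqref{eq:main} with probability at least $1-n^{-2}$ and uses $|L|$ evaluations.

(a) Under~\eqref{eq:H} with $\lambda_k>0$, the choice $\sigma=2\sqrt{\lambda_k}$ gives $|L|\le2k$ and additive error $32(1+\eps)\lambda_k/\gamma$.

(b) For a database of $n$ i.i.d.\ samples, without~\eqref{eq:H}, we have $\mathbb E|L|\le2\Lambda+4$, where $\Lambda=\sum_{j\ge2}\min(1,n\lambda_j/\sigma^2)$.

(c) Given $n$, $\sigma\le1$ and a nonincreasing summable sequence $(\lambda_j)$, there is a distribution whose $j$th eigenvalue is at most $\lambda_j$ for all $j\ge2$ with the following property. On average over its databases, finding an $(\eps,\sigma^2/3)$-neighbor with probability $2/3$ takes at least $\min(n,\Lambda)/8-1$ evaluations.
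\end{proposition}

So, for fixed $\eps$ and $\gamma$ and under the assumption behind~\eqref{eq:old}, a loss of order $w\kappa^*+w^2$ becomes $O(\lambda_k)$, and $O(n^{1/(1+\eps)})$ evaluations become $2k$. The random anchors of~\cite{JQK} can also be kept. When all residuals are at most $w$, as in the proof of~\eqref{eq:old}, the first inequality of~\eqref{eq:fine} with $c^2=1+\eps$ gives~\eqref{eq:old} with the factor $1-w$ removed.

\section{Analysis of Histogram Kernels}

The experiments of~\cite{JQK} use the $\chi^2$ kernel $\sum_i2x[i]y[i]/(x[i]+y[i])$ and the intersection kernel $\sum_i\min(x[i],y[i])$. We take $x,y$ to be histograms with $d\ge2$ bins and total mass one. Both kernels have infinite rank, but their local rank is small.

\begin{proposition}\label{prop:hist}
Every database of such histograms has $D_{\theta,0}=O(\theta^{-1}d\log d)$ for the $\chi^2$ kernel and $D_{\theta,0}=O(\theta^{-2}d\log d)$ for the intersection kernel.
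\end{proposition}

For fixed $\eps$, local KLSH therefore finds an $(\eps,0)$-neighbor with $O(d\log n)$ expected evaluations, without knowing the formula for the kernel. In the worst case $\Omega(\min(d,n))$ are needed, since the $d$ point masses are orthonormal.

Metric bounds can be much weaker here. By a Chernoff bound there are $2^{\Omega(d)}$ histograms, each uniform on about half the bins, with all pairwise similarities in $[0.4,0.6]$ under either kernel. Any $n$ of them have doubling constant $n$, so a bound of the form $2^{O(\mathrm{dim})}\log n$ is no better than a scan.

\section{Conclusion}

Choosing anchors locally and sharing one Gaussian map among them removes the spectral error from the KLSH guarantee. The resulting $O(D\log n/\log D)$ kernel evaluations are optimal for fixed accuracy. These results are theoretical: the constants are not optimized, and preprocessing reads the whole kernel matrix. Faster preprocessing and the sharp dependence on $\eps$ remain open.

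\section*{Appendix}

We begin with the two lemmas stated in the text.

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
(a) The set $T$ is linearly independent. Let $(x^*)_{x\in T}$ be its dual basis in $\spn T$. The norm of $x^*$ is the reciprocal of the altitude of $x$, so $\|x^*\|<1/a$. The projection onto $\spn T$ is $P_Tv=\sum_x\langle x^*,v\rangle x$. With $P_V$ the projection onto $V$, we have $\tr(P_VP_T)\le k$, and hence
\[
|T|-k\le\tr\bigl((I-P_V)P_T\bigr)=\sum_{x\in T}\langle x^*,(I-P_V)x\rangle\le\sum_{x\in T}\frac{\dist(x,V)}a .
\]
Applying $t\le(1+t^2)/2$ to each summand gives the first claim. Bounding each summand by $1/2$ gives the second.

(b) Start with $L=\emptyset$ and repeat the following. If a point of $L$ has altitude at most $a$, delete it. Otherwise, if a point of $B$ is farther than $2a$ from $\spn L$, insert it. Otherwise stop; $L$ then has the required properties.

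The set $L$ stays linearly independent. The potential $\Psi=a^{-|L|}\sqrt{\det K_L}$ does not decrease at a deletion and more than doubles at an insertion. If $2a\ge1$, the procedure stops at once. Otherwise $\Psi=1/a$ after the first insertion, and Gram--Schmidt gives $\Psi\le a^{-1}\max(1,\diam B/a)^n$ throughout. So there are $O(n\log(2+\diam B/a))$ insertions, and no more deletions than insertions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We have $q^\perp=(q-y)^\perp+y^\perp$ and $Pq-y=P(q-y)-y^\perp$, so both vectors have norm at most $\delta+s$. Thus $\|q-\hat y\|\le\|q^\perp\|+c\|Pq-y\|\le2c(\delta+s)$.

For every $x$,
\[
\|q-x\|^2=\|Pq-x\|^2+\|q^\perp\|^2-2\langle q^\perp,x^\perp\rangle .
\]
Using this for $\hat y$ and then for $y$ gives
\[
\|q-\hat y\|^2\le c^2\bigl(\delta^2-\|q^\perp\|^2+2s\|q^\perp\|\bigr)+\|q^\perp\|^2+2s\|q^\perp\| .
\]
Since $c\ge1$ and $\|q^\perp\|\le\delta+s$, both inequalities in~\eqref{eq:fine} follow.
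\end{proof}

The main theorem also needs a count of the stored cells and two known facts about Euclidean search.

\begin{lemma}\label{lem:cells}
At most $4gn$ cells are active, where $g=\lceil\log_2(2/\alpha)\rceil$.
\end{lemma}

\begin{proof}
Fix $j$, and note that $2^g\ge26c$. For each active $B_{u,j}$, choose $x$ in it with $\|x-u\|>\alpha2^j$ and put $x'=\pi_{j-g}(x)$. Then $\|x-x'\|\le\alpha2^j$, so $0<\|x'-u\|\le13c\,2^j$.

If $u\notin N_{j+g}$, charge the cell to $u$. Otherwise charge it to $x'$, which lies outside $N_{j+g}$ because that net is $2^{j+g}$-separated. Two cells of the second kind cannot charge the same point, as their centers would be within $26c\,2^j\le2^{j+g}$. Thus all charges fall in $N_{j-g}\setminus N_{j+g}$, at most two on each point. A point lies in this set for at most $2g$ values of $j$.
\end{proof}

\begin{theorem}[\cite{AR,HIM}]\label{thm:index}
Fix $c'>1$, $\rho'>1/(2c'^2-1)$ and $C>0$. A set of at most $n$ points in $\mathbb R^{O(\log n)}$ can be indexed in polynomial time and $O(n^{1+\rho'})$ space so that the following holds. For each fixed query, in time $O(n^{\rho'})$ and with probability at least $1-n^{-C}$, the index returns a point whose distance is at most $c'$ times the smallest.
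\end{theorem}

This combines Theorem~1.1 of~\cite{AR} with the reduction from nearest to near neighbor search in~\cite{HIM}. Truncating slow runs and repeating $O(\log n)$ times gives the stated time and probability. The strict inequality on $\rho'$ absorbs the losses. We also use the Johnson--Lindenstrauss bound~\cite{DG}: for fixed $v$ and $0<\nu<1$, we have $|\|Gv\|-\|v\||\le\nu\|v\|$ except with probability $2e^{-\Omega(\nu^2\ell)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The index calls.}
We have $1/(2c^2-1)=(1+\gamma)/(1+2\eps-\gamma)<\rho$. Choose $\nu>0$ and $\rho'<\rho$ so that $c'=c(1-\nu)/(1+\nu)$ exceeds $1$ and $\rho'>1/(2c'^2-1)$. Build the indices with these parameters, and fix all their coins in advance.

By Lemma~\ref{lem:cells} there are $O(n)$ anchor sets, including singletons, and they depend only on $S$. Hence the $O(n)$ vectors $P_Lq$ are independent of all random choices. Apply a union bound to the $O(n^2)$ vectors $P_Lq-x$, $x\in S$, and to the $O(n\log n)$ possible index calls. With suitable $C$ and $\ell=O(\log n)$, the following event $\mathcal E$ has probability at least $1-n^{-2}$: for every anchor set $L$ and every $i$, the index of $S_i$ answers $GP_Lq$ with a point $\hat y$ such that
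\[
\|P_Lq-\hat y\|\le c\dist(P_Lq,S_i).
\]
This covers every call that the adaptive search can make. Assume $\mathcal E$, and put $\delta_i=\dist(q,S_i)$.

Consider $\Round(z,i)$ with $z\in S_i$ and $r=\|q-z\|$. Since $2^j\le r<2^{j+1}$, we have $5cr+2^{j+1}\le12c\,2^j$. So the chosen cell contains every database point within $5cr$ of $z$, and~\eqref{eq:cell} gives
\begin{equation}\label{eq:ball}
\|x^\perp\|\le s:=\max(\alpha r,2\sigma)\qquad\text{for all }x\in S\text{ with }\|x-z\|\le5cr .
\end{equation}
A closest point to $q$ in $S_i$ is within $2r$ of $z$. Therefore~\eqref{eq:coarse} applies to the round with $\delta=\delta_i$.

\emph{The descent.}
We claim that after level $i$ has been processed,
\begin{equation}\label{eq:inv}
z\in S_i\qquad\text{and}\qquad\|q-z\|\le6c\max(\delta_i,\sigma).
\end{equation}
Step 1 gives this for $i=h$. Suppose it holds for $i+1$. If $r\le6c\sigma$, it holds for $i$ as well. Otherwise $r\le6c\,\delta_{i+1}$.

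In case 2(a), $2c\alpha r\le48c^2\alpha r'\le r'/2$. By~\eqref{eq:coarse}, $r'\le2c\delta_i+\max(r'/2,4c\sigma)$. So either $r'\le4c\delta_i$ or $r'\le2c\delta_i+4c\sigma$, and~\eqref{eq:inv} follows.

In case 2(b), $r'<\delta_{i+1}/4$, so $\dist(y,S_{i+1})\ge\delta_{i+1}-r'>2r'$. The list of $y$ thus contains every point of $S_i$ within $2r'$ of $y$, including a closest point to $q$. The new $z$ has $\|q-z\|=\delta_i$, which proves~\eqref{eq:inv}. We note for later that every scanned point is within $3r'<\delta_{i+1}$ of $q$.

\emph{The last round.}
Put $\delta=\delta_0$ and $r=\|q-z\|$. Inequality~\eqref{eq:main} asks for squared distance at most $(1+\eps)(\delta^2+16\sigma^2/\gamma)$. If $r\le2\sigma$, then $z$ already achieves this. Otherwise $s\le r$, and by~\eqref{eq:coarse} the point $\hat y=\Round(z,0)$ satisfies $\|\hat y-z\|\le r+2c(\delta+s)\le5cr$. By~\eqref{eq:ball}, inequality~\eqref{eq:fine} applies.

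From~\eqref{eq:inv} and $6c\alpha\le\gamma/16$ we get $s\le\max(\gamma\delta/16,2\sigma)$. If $s\le\gamma\delta/16$, then $(\delta+2s)^2\le(1+\gamma)\delta^2$. If $s\le2\sigma$, then
\begin{equation}\label{eq:young}
(\delta+2s)^2\le(\delta+4\sigma)^2\le(1+\gamma)(\delta^2+16\sigma^2/\gamma).
\end{equation}
Since $c^2(1+\gamma)=1+\eps$, both cases give~\eqref{eq:main}.

\emph{The cost.}
Condition on $S_i$, fix a vector $v$, and order $S_i$ by distance from $v$. At least $t$ of its points are strictly closer to $v$ than $\dist(v,S_{i+1})$ only if the first $t$ are all absent from $S_{i+1}$. The expected number of such points is therefore at most $\sum_{t\ge1}(1-1/b)^t=b-1$.

With $v=q$, this bounds the expected contribution of each scan in 2(b) on the event $\mathcal E$. Outside $\mathcal E$ the scans cost at most $hn$ in total, which adds $O(1)$ in expectation. Also $\mathbb E|S_h|\le2$, and each of the at most $h+1$ rounds uses at most $b+1$ evaluations, counting its output. Since $2\le b\le D\le n$, the expected total is
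\[
O(bh)=O(b\log n/\log b)=O(D\log n/\log D).
\]

Ancestors and active cells are found in $O(\log n)$ time, using jump pointers along parents and a search tree. A round then takes $O(D\log n+n^{\rho'})$ time, and $h=O(\log n)$. The matrices $W_L$, the vectors $Gx$ and the pointers occupy $O(nD\log n)$ space, and the indices occupy $O(n^{1+\rho})$. Taking $v=y\in S_i$ above shows that the lists occupy $O(nb)$ in expectation.

Finally, a net changes or a cell is active only when $j$ is within $O(1)$ of the logarithm of a pairwise distance, so only polynomially many scales are examined. Each use of Lemma~\ref{lem:anchors}(b) has $\diam B/a\le1/\theta$. Preprocessing is therefore polynomial.
\end{proof}

For the lower bounds we record the usual bound for unstructured search. We say that evaluating $\kappa(q,x)$ \emph{probes} $x$.

\begin{lemma}\label{lem:needle}
Suppose each of $N$ database points $x$ has a query $q_x$ whose only valid answer is $x$. Suppose also that, for each database point $y$, the value $\kappa(q_x,y)$ is the same for all $x\ne y$. Then success probability $2/3$ requires at least $2N/9-1$ expected evaluations on some $q_x$.
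\end{lemma}

\begin{proof}
Fix the coins. Until it probes $x$, the run on $q_x$ follows a sequence of probes that does not depend on $x$. So at most $t+1$ of the queries are answered correctly within $t$ probes. For uniform $x$, the cost thus exceeds $t$ with probability at least $2/3-(t+1)/N$. Summing the positive values of this expression over $t\ge0$ gives at least $2N/9-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $h=\lfloor\log_Dn\rfloor$, $S=\{1,\dots,D\}^h$ and $\beta=\theta^2$. Write $\lcp(x,y)$ for the length of the longest common prefix, and define
\[
\kappa(x,y)=\sum_{i=1}^{h-1}(\beta^{i-1}-\beta^i)\mathbf 1[\lcp(x,y)\ge i]+\beta^{h-1}\mathbf 1[x=y].
\]
This kernel is positive semidefinite and normalized, and $\|x-y\|^2=2\beta^{\lcp(x,y)}$ for $x\ne y$. In a set $T$ of more than $D$ strings, two agree at the first position where $T$ is not constant. Their distance is at most $\theta\diam T$, and hence so are their altitudes. Thus $D_{\theta,0}(S)\le D$.

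Let $q$ be uniform in $S$, so that the only valid answer is $q$. A probe $x$ reveals only $\lcp(q,x)$. Fix the coins and treat the output as a last, free probe. For a correctly answered $q$, let $t_i(q)\in\{0,\dots,D-1\}$ count the symbols $a$ for which a probe starting with $q_1\cdots q_{i-1}a$ precedes the first probe starting with $q_1\cdots q_i$. These earlier probes have $\lcp$ exactly $i-1$ with $q$, so the cost is at least $\sum_it_i(q)$.

The map $q\mapsto(t_i(q))_i$ is injective. Indeed, let $q,q'$ first differ at position $i$. Their runs agree until the first probe starting with $q_1\cdots q_i$ or $q'_1\cdots q'_i$. If it is the former, then $t_i(q')>t_i(q)$, and the other case is symmetric.

By the symmetry $t_i\mapsto D-1-t_i$, at most half of all vectors in $\{0,\dots,D-1\}^h$ have sum below $h(D-1)/2$. Averaging over the coins, the cost is at least $h(D-1)/2$ with probability at least $2/3-1/2=1/6$.

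(b) Let $T$ attain $D_{\theta,0}(S)$; we may assume $|T|>4$. Fix $z\in T$, and put $\Delta=\diam T$, $t=2\Delta/\theta$ and $Z=\sqrt{1+t^2}$. Consider the query $(z+te)/Z$, where $e$ is a unit vector orthogonal to $S$. Suppose some run on it makes fewer than $|T|/2-2$ probes. Let $V$ be spanned by $z$, the probes and the output $\hat y$. Then $2\dim V<|T|$, so Lemma~\ref{lem:anchors}(a) gives $x\in T$ with $\dist(x,V)>\theta\Delta/2$.

Let $u$ be the unit vector along $x-P_Vx$. The query $q=(z+tu)/Z$ gives the same answers, and so the same output under the same coins. For this query $\kappa(q,\hat y)\le1/Z$, whereas
\[
\kappa^*\ge\kappa(q,x)\ge\frac{1-\Delta^2/2+t\dist(x,V)}Z>\frac{1+\Delta^2/2}Z .
\]
Also $1-\kappa^*\le(Z-1)/Z\le t^2/(2Z)$. Hence $\kappa^*-\kappa(q,\hat y)>\Delta^2/(2Z)\ge(\theta^2/4)(1-\kappa^*)$. The output is invalid, a contradiction.

(c) Let $T$ attain $D_{\theta,\sigma}(S)$; we may assume $|T|\ge2$. Fix $z\in T$, and put $\Delta=\diam T$ and $Z=\sqrt{1+\Delta^2}$. Cover $[0,\Delta^2]$ by at most $2/\theta$ intervals of length $\theta\Delta^2$. Some $T'\subseteq T\setminus\{z\}$ of size at least $\theta(|T|-1)/2$ has all its values $\|x-z\|^2$ in one interval. Use $T'$ as the database.

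For $x\in T'$, let $a_x>\max(\theta\Delta,\sigma)$ be its altitude in $T$. Let $u_x$ be the unit vector orthogonal to $T\setminus\{x\}$ with $\langle u_x,x\rangle=a_x$, and put $q_x=(z+\Delta u_x)/Z$. For $y\in T'\setminus\{x\}$, the value $\kappa(q_x,y)=\langle z,y\rangle/Z$ does not depend on $x$. Moreover,
\[
\kappa(q_x,x)-\kappa(q_x,y)\ge\frac{\Delta a_x-\theta\Delta^2/2}Z>\frac{\Delta a_x}{2Z},
\qquad
1-\kappa(q_x,x)\le\frac{Z-1+\Delta^2/2}Z\le\frac{\Delta^2}Z .
\]
Thus $\kappa^*=\kappa(q_x,x)$ and $\Delta a_x/(4Z)\ge(\theta/4)(1-\kappa^*)$. Since $a_x\le\min(\Delta,1)$, we also have $\Delta/Z\ge a_x/\sqrt2$, so $\Delta a_x/(4Z)\ge\sigma^2/6$. Adding these two bounds shows that $x$ is the only valid answer. Lemma~\ref{lem:needle} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Every database point is within $2\sigma$ of $\spn L$. The index call succeeds as in the proof of Theorem~\ref{thm:main}, and then~\eqref{eq:fine} and~\eqref{eq:young} give~\eqref{eq:main}.

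(a) Apply the second claim of Lemma~\ref{lem:anchors}(a) with $V=V_k$.

(b) Let $k$ be the number of $j$ with $n\lambda_j\ge\sigma^2$, or $1$ if there are none. Let $V$ be spanned by $V_k$ and the mean. Then $\mathbb E\dist(x,V)^2\le\sum_{j>k}\lambda_j$, so Lemma~\ref{lem:anchors}(a) gives
\[
\mathbb E|L|\le2(k+1)+\frac n{\sigma^2}\sum_{j>k}\lambda_j\le2\Lambda+4 .
\]

(c) Take orthonormal $e_1,e_2,\dots$. For $j\ge2$, give $x_j=\sqrt{1-\sigma^2}\,e_1+\sigma e_j$ probability $p_j=\min(1/n,\lambda_j/\sigma^2)$, scaling these down proportionally if their sum exceeds one. Put any remaining mass on $e_1$. The second-moment operator compressed to $e_1^\perp$ is diagonal, with entries $\sigma^2p_j\le\lambda_j$. By interlacing, the $j$th eigenvalue of the full operator is at most $\lambda_j$ for $j\ge2$, and centering cannot increase it.

The point $x_j$ appears in $S$ with probability at least $(1-1/e)np_j$. So the number $N$ of distinct $x_j$ in $S$ has mean at least $(1-1/e)\min(n,\Lambda)$. Use these points as the queries. A probe other than the query returns $1-\sigma^2$, or $\sqrt{1-\sigma^2}$ if it is $e_1$, and both values are below $1-\sigma^2/3$. Lemma~\ref{lem:needle} applies, and $2(1-1/e)/9>1/8$.
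\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hist}]
Both feature maps have the form $\bigoplus_{i=1}^d\phi(x[i])$. For the intersection kernel, $\|\phi(s)-\phi(t)\|^2=|s-t|$. For the $\chi^2$ kernel it equals $(s-t)^2/(s+t)$, which lies between $(\sqrt s-\sqrt t)^2$ and twice that. So every ball of radius $r$ in $\phi([0,1])$ is covered by $M$ balls of radius $\theta r/5$, where $M=O(\theta^{-2})$ for intersection and $M=O(\theta^{-1})$ for $\chi^2$.

Let $T\subseteq S$ have diameter $\Delta>0$, and fix $z\in T$. For each bin $i$ and each $0\le j\le\lceil\log_2\sqrt d\rceil$, cover the ball of radius $2^{-j}\Delta$ about $\phi(z[i])$ in this way. Let $V$ be spanned by all the centers, each placed in its own summand. Then $\dim V=O(Md\log d)$.

For $x\in T$ put $r_i=\|\phi(x[i])-\phi(z[i])\|$, so that $\sum_ir_i^2\le\Delta^2$. The point $\phi(x[i])$ lies in a covered ball of radius at most $\max(2r_i,\Delta/\sqrt d)$. Therefore
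\[
\dist(x,V)^2\le\frac{\theta^2}{25}\sum_{i=1}^d\Bigl(4r_i^2+\frac{\Delta^2}d\Bigr)\le\frac{\theta^2\Delta^2}5<\Bigl(\frac{\theta\Delta}2\Bigr)^2 .
\]
If all altitudes in $T$ exceed $\theta\Delta$, Lemma~\ref{lem:anchors}(a) gives $|T|\le2\dim V$.
\end{proof}

\end{document}
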